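# The Switching Cost of Constrained RL with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic linear constrained MDPs whose initial state changes between episodes. For this problem, Ghosh, Zhou and Shroff bound regret and constraint violation by $\tilde O(\sqrt{d^3H^3T})$, where $d$ is the feature dimension, $H$ the horizon, $K$ the number of episodes and $T=KH$. Their algorithm may switch policy in every episode, whereas $O(dH\log K)$ switches suffice without a constraint. We show that this saving is impossible with a constraint. With $N$ switches between Markov policies, regret plus violation is
$$\Omega\big(H\min\{dK/N,\ K/\sqrt N\}\big),$$
even if the model is known and the initial states are fixed in advance. For known models the bound is tight up to a constant. For unknown models we give a polynomial-time model-free algorithm that keeps the $\tilde O(\sqrt{d^3H^3T})$ guarantee with $O(\sqrt{dK}+dH\log K)$ switches and without Slater's condition. Finally, if the initial states are drawn from changing distributions, the cost is $\Omega(HK/\sqrt N)$ already for $d=3$ and history-dependent policies. A $\sqrt T$ guarantee then needs a nearly linear number of switches.

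## 1 Introduction

In a constrained Markov decision process (CMDP), an agent maximizes reward while keeping its expected utility above a threshold. Ghosh, Zhou and Shroff [1] gave the first model-free, simulator-free algorithm for linear CMDPs, by adding a dual variable and a soft-max policy to LSVI-UCB [2]. In their Appendix J the initial state may differ in every episode, and the learner competes with the constrained optimum of each initial state. Their algorithm recomputes the dual variable, and hence the policy, after every episode.

Deploying a new policy is often expensive. In unconstrained linear MDPs it is also rarely needed, since one policy is optimal from all states and only new information justifies a switch. The regret of LSVI-UCB is therefore attainable with $O(dH\log K)$ switches, for arbitrary initial states [3, 4]. This suggests the following question.

> *How many policy switches does the $\sqrt T$ guarantee require when there is a constraint and the initial state changes?*

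**Contribution.** We answer the question in the performance metric of [1], which lets errors cancel across episodes.

- With $N$ switches between Markov policies, regret plus violation is $\Omega(H\min\{dK/N,K/\sqrt N\})$. For fixed $d$ and $H$, logarithmically many switches thus cost $\Omega(K/\log K)$. The hard instance has two actions and a Slater margin of order $H$, and the learner may know it.
- For known models we match this bound in all four parameters. For unknown models we match it up to a factor $\tilde O(dH)$ and the additive statistical term of [1].
- When the initial *distribution* changes, we prove an $\Omega(HK/\sqrt N)$ bound for arbitrary history-dependent policies. We match it for unknown models up to logarithms and the same statistical term.

The difficulty in the lower bounds is that the learner may bank utility when it is cheap and spend it when it is expensive, which can make regret negative. We prevent this by letting the optimal dual variable follow a martingale.

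### 1.1 Related Work

Work following [1] has ruled out cancellations or dropped Slater's condition [5, 6, 7], without restricting switches. We know of no earlier switching lower bound for CMDPs that holds when the model is known. Comparators that satisfy the constraint in each round appear in Neely [8]. Competing with a comparator that satisfies it only in aggregate is impossible in general [9].

In online convex optimization, $N$ switches give regret $\Theta(K/\sqrt N)$ against an adaptive adversary [10]. Against an oblivious adversary in fixed dimension they give $O(\sqrt K+K/N)$ [11]. In contrast, both of our lower bounds use an oblivious adversary. Our use of a bounded martingale with large variation is borrowed from repeated games with incomplete information [12].

**Table 1.** Switches for $\tilde O(\sqrt K)$ regret and violation, with $d$ and $H$ fixed.

| Setting | Policies | Switches | Source |
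|---|---|---|---|
| No constraint, changing states | Markov | $O(\log K)$ | [3, 4] |
| Constraint, changing states | Markov | at most $K$ | [1] |
| Constraint, changing states | Markov | $\tilde\Theta(\sqrt K)$ | Theorems 1, 4(a) |
| Constraint, changing distributions | any | $\tilde\Theta(K)$ | Theorems 2, 4(b) |

## 2 Problem Formulation

A CMDP has a countable state space $\mathcal S$, a finite action set $\mathcal A$, kernels $\mathbb P_h$, rewards $r_h$ and utilities $g_h$ with values in $[0,1]$, and a threshold $b\in(0,H]$. For $j\in\{r,g\}$, let $V^\pi_{j,h}$ and $Q^\pi_{j,h}$ be the value functions of a policy $\pi$ at step $h$. Bold symbols denote pairs, as in $\mathbf V_h^\pi=(V^\pi_{r,h},V^\pi_{g,h})$ and $\mathbf f_h=(r_h,g_h)$. Inequalities between pairs, and the addition of a scalar to a pair, are coordinatewise. For a finite measure $\sigma$ we write $V(\sigma)=\sum_x\sigma(x)V(x)$.

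Episode $k$ starts from $x_1^k\sim\rho_k$. We study two models.

- **(S) Changing states.** Each $\rho_k$ is a point mass. The learner sees $x_1^k$ and then chooses a Markov policy $\pi_k$. This is the setting of [1, Appendix J].
- **(D) Changing distributions.** The $\rho_k$ are arbitrary and hidden. The learner chooses $\pi_k$ before $x_1^k$ is drawn, and $\pi_k$ may use the whole history of its episode.

We assume that every $\rho_k$ admits a feasible policy, and set
$$V^*(\rho)=\max\{V^\pi_{r,1}(\rho):V^\pi_{g,1}(\rho)\ge b\}.$$
A Markov policy attains this maximum. The *Slater margin* of $\rho$ is $\max_\pi V^\pi_{g,1}(\rho)-b$.

**Performance Metric.** Following [1],
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(\rho_k)-V_{r,1}^{\pi_k}(\rho_k)\big),\qquad \mathrm{Violation}(K)=\Big[\sum_{k=1}^K\big(b-V_{g,1}^{\pi_k}(\rho_k)\big)\Big]_+ .$$
A *switch* is an index $k$ with $\pi_{k+1}\ne\pi_k$. A possibly randomized learner has *budget $N$* if it makes at most $N$ switches in expectation on every fixed sequence $(\rho_k)$. Our algorithms respect the budget surely, and their guarantees also hold for adaptively chosen sequences.

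**Linear Function Approximation.**

**Assumption 1.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ such that $\mathbb P_h(\cdot|x,a)=\langle\phi(x,a),\mu_h(\cdot)\rangle$ and $j_h=\langle\phi,\theta_{j,h}\rangle$ for $j\in\{r,g\}$. Moreover $\|\phi\|\le1$, $\|\theta_{j,h}\|\le\sqrt d$, and $\|\int V\,d\mu_h\|\le\sqrt d$ whenever $|V|\le1$.

## 3 Our Approach

**Hard instances.** Let $L=\lceil\sqrt{8N}\rceil\le4\sqrt N$ and $\delta=1/(24L)$. The actions are $0$ and $1$. Every feature is a probability vector and every coordinate of $\mu_h$ is a probability measure, so Assumption 1 will hold.

There are three absorbing states $s_r,s_g,s_0$. They have the unit features $e_r,e_g,e_0$, and the corresponding coordinates of $\mu_h$ are the point masses on them. There are also *offers* $o_0,\dots,o_{2L+1}$, with
$$\phi(o_i,0)=2i\delta\,e_r+(1-2i\delta)e_0,\qquad \phi(o_i,1)=e_g .$$
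Thus $o_i$ sells utility at the price $2i\delta$. Each *level* $t\in\{1,\dots,2L+1\}$ has a multiplier $y_t=(2t-1)\delta\le1/4$ and an initial distribution $\rho^t$, defined as follows.

*Instance for (D).* Take $d=3$, $b=H/2$, and $\theta_{j,h}=e_j$ for all $h$. Let $\rho^t$ be uniform on $\{o_{t-1},o_t\}$. The Slater margin is $H/2$.

*Instance for (S).* Take $b=(H-1)/4$, $\theta_{j,1}=0$, and $\theta_{j,h}=e_j$ for $h\ge2$. Split the offers into at most $d-3$ groups of size at most $m=\lceil(2L+2)/(d-3)\rceil$. Each group gets a coordinate, whose measure is uniform on the group. Unused coordinates get the point mass on $s_0$. Let $G(i)$ be the group of $o_i$. Let $\rho^t$ be the point mass on a new state $\bar x_t$, with $\phi(\bar x_t,1)=e_g$ and
$$\phi(\bar x_t,0)=\tfrac12e_r+\tfrac18e_{G(t-1)}+\tfrac18e_{G(t)}+(\tfrac14-\chi_t)e_g+\chi_te_0 .$$
Here $\chi_t\in[0,1/4]$ is the probability that the two group terms give to $\{o_i:i<t\}$. The Slater margin is $3(H-1)/4$.

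In both instances, level $t$ should decline offer $o_t$ and level $t+1$ should accept it. No policy does both.

We now describe the algorithm for unknown models in (S).

**Epochs and blocks.** Let $\phi_h^\tau=\phi(x_h^\tau,a_h^\tau)$ and $\Lambda_h^k=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top$. Write $\Lambda_h$ for this matrix at the start of the current *epoch*. As in [3, 4, 13], a new epoch starts at episode $k$ if $\det\Lambda_h^k>2\det\Lambda_h$ for some $h$. A *block* ends after $B=\lceil2K/N\rceil$ episodes or when its epoch ends.

**Value estimation.** Fix $M\le K$ and let $\mathcal I=\{0,\dots,M\}$. For a pair $z$ and a real number $s$, put
$$z[s]=(1-s/M)z_r+(s/M)z_g .$$
Let $u_h=\min\{1,\beta\|\phi\|_{\Lambda_h^{-1}}\}$ and $\alpha=K\log(e|\mathcal A|)$. Given $i\in\mathcal I$ and a number $\Gamma$, set $V_{j,H+1}=0$. Using the episodes before the current epoch, compute for $h=H,\dots,1$
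$$
\begin{aligned}
w_{j,h}&=\Lambda_h^{-1}\textstyle\sum_\tau\phi_h^\tau\big(j_h(x_h^\tau,a_h^\tau)+V_{j,h+1}(x^\tau_{h+1})\big),& Q_{j,h}&=(1-u_h)\langle w_{j,h},\phi\rangle+\Gamma u_h,\\
\pi_h(a|x)&\propto\exp\big(\alpha\,\mathbf Q_h(x,a)[i]\big),& V_{j,h}(x)&=\textstyle\sum_a\pi_h(a|x)Q_{j,h}(x,a).
\end{aligned}\tag{1}
$$
The soft-max is that of [1]. The factor $1-u_h$ replaces truncation and is in the spirit of the contracted features of [14]. We use $\Gamma=2H$ for *planning*, with output $(\hat\pi^i,\hat{\mathbf V}^i)$, and $\Gamma=4H$ for *execution*, with output $(\bar\pi^i,\bar{\mathbf V}^i)$.

**Policy.** Let $\zeta=5H/M$. For an initial state $x$, let $q_x$ be a distribution on $\mathcal I$ that maximizes $\mathbb E_{i\sim q}\hat V^i_{r,1}(x)$ subject to $\mathbb E_{i\sim q}\hat V^i_{g,1}(x)\ge b-\zeta$. If there is none, $q_x$ is uniform. The first action follows this plan. Later actions cannot depend on $x$, so they follow a shared policy, and the resulting shortfall is recorded as a debt $Z$.

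**Dual Update.** For a state $x$, let $F_x(s)=\max_{i\in\mathcal I}\hat{\mathbf V}_2^i(x)[s]$ on $[0,M]$. Extend $F_x$ continuously with slope $-6H/M$ on the left and $6H/M$ on the right. Its *curvature* is $\kappa_x(v)=F_x(v+1)+F_x(v-1)-2F_x(v)$. The algorithm stores the largest curvature $\kappa^{\max}(v)$ that any block has shown at $v$, and uses the regularizer
$$\psi(t)=\sum_{l\in\mathcal I}[t-l]_+\,\omega(l),\qquad \omega(l)=\sum_{v\in\mathcal I}\frac{2\kappa^{\max}(v)}{1+|l-v|}.\tag{2}$$
The shared index therefore moves slowly wherever a small change of price changes the utility a lot.

> **Algorithm 1** (Primal-dual learning with few switches)
>
> 1. Initialize $Z=(0,0)$ and $\kappa^{\max}=0$.
> 2. At the start of each epoch, compute (1) for all $i\in\mathcal I$ and both values of $\Gamma$.
> 3. At the start of each block, choose $i\in\arg\max_{t\in\mathcal I}\{Z[t]-\psi(t)\}$.
> 4. In each episode $k$ of the block, draw $i_k\sim q_{x_1^k}$. Follow $\hat\pi^{i_k}$ at step 1 and $\bar\pi^i$ afterwards. Record $D_k=\hat{\mathbf V}_2^{i_k}(x_2^k)-\bar{\mathbf V}_2^i(x_2^k)$.
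> 5. At the end of the block, summing over its episodes, set $Z\leftarrow Z+\sum_kD_k$ and $\kappa^{\max}\leftarrow\max\{\kappa^{\max},\sum_k\kappa_{x_2^k}\}$ pointwise.

Each block deploys one Markov policy, whose first-step rule is $\sum_{i'}q_x(i')\hat\pi_1^{i'}(\cdot|x)$. All functions are evaluated only at visited states, so the running time is polynomial in $d,H,K$ and $|\mathcal A|$.

## 4 Analysis

### 4.1 Main Results

Throughout, $c,C,C_1$ are positive absolute constants.

**Theorem 1.** Let $d\ge4$, $H\ge2$ and $1\le N\le K/8$. On the instance for (S), every learner with budget $N$ has a fixed sequence of initial states on which
$$\mathbb E[\mathrm{Regret}(K)+\mathrm{Violation}(K)]\ge cH\min\Big\{\frac{dK}N,\frac K{\sqrt N}\Big\}.$$

**Theorem 2.** Let $H\ge1$ and $1\le N\le K/8$. On the instance for (D), every learner with budget $N$ has a fixed sequence of initial distributions on which
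$$\mathbb E[\mathrm{Regret}(K)+\mathrm{Violation}(K)]\ge cHK/\sqrt N .$$

Both theorems allow the learner to know the CMDP. For such learners, Theorem 1 is exact.

**Theorem 3.** In (S), let the linear CMDP be known and $1\le N\le K$. There is a learner with budget $N$ whose regret and violation are each at most $4H\min\{dK/N,K/\sqrt N\}$.

**Theorem 4.** Let the linear CMDP be unknown, $H\ge2$, and $2+2dH\log_2K\le N\le K$. Put $\iota=\log(4dHK\log(e|\mathcal A|)/p)$ and $\beta=C_1d\sqrt\iota$, where $p\in(0,1)$.

(a) In (S), run Algorithm 1 with $M=\lceil\sqrt K\rceil$ if $N\ge d^4H^2$, and with $M=\lceil\sqrt N\rceil$ otherwise. It has budget $N$. With probability at least $1-p$, its regret and violation are each at most
$$C\iota^2\Big(\sqrt{d^3H^3T}+H\min\Big\{\frac{d^2HK}N,\frac K{\sqrt N}\Big\}\Big).$$

(b) In (D), with $p=1/K$, there is a polynomial-time learner with budget $N$ whose expected regret and expected violation are each at most $C\iota^2(\sqrt{d^3H^3T}+HK/\sqrt N)$.

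**Comparison with [1].** Theorem 4(a) gives the rate of [1] with $O(\sqrt{dK}+dH\log K)$ switches, and it needs no Slater margin. A bound holding with probability $1-1/K$ also holds in expectation up to an additive $O(H)$. Hence Theorem 1 shows that the exponent $1/2$ in the number of switches is optimal. In (D), Theorem 2 shows that for fixed $d$ and $H$, updating in every episode is optimal up to logarithmic factors.

**Remark 1.** Theorem 1 depends on the Markov policy class used in [1, 3, 4]. A policy that remembered $i_k$ could follow $\hat\pi^{i_k}$ to the end, and one such policy per epoch would suffice. Theorem 2 shows that memory does not help in (D).

### 4.2 Outline of the Proof

**Step 1: Cancellations do not help.** Define the Lagrangian loss at level $t$ by
$$\mathrm{gap}_t(\pi)=V^*(\rho^t)-V^\pi_{r,1}(\rho^t)+y_t\big(b-V^\pi_{g,1}(\rho^t)\big).$$

**Lemma 1.** Suppose that every admissible policy has $\mathrm{gap}_t\ge0$ for all $t$, and $\mathrm{gap}_t+\mathrm{gap}_{t+1}\ge\Delta$ for all $t\le2L$. Then every learner with budget $N$ has a fixed sequence of levels with $\mathbb E[\mathrm{Regret}(K)+\mathrm{Violation}(K)]\ge K\Delta/16$.

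**Lemma 2.** The hypothesis of Lemma 1 holds with $\Delta=(H-1)\delta/(8m)$ in (S), and with $\Delta=H\delta/2$ in (D).

We have $\delta\ge1/(96\sqrt N)$ and $m\le\max\{1,8L/(d-3)\}\le\max\{1,128\sqrt N/d\}$. These lemmas therefore give Theorems 1 and 2.

**Step 2: Low rank limits the debt.** Among the features, choose a basis $\phi(x_l,a_l)$ of their span whose volume is at least half the supremum. By Cramer's rule, every feature has coefficients in $[-2,2]$ in this basis [15]. Hence
$$\mathbb P_1(\cdot|x,a)\le\nu:=2\sum_l\mathbb P_1(\cdot|x_l,a_l)\ \text{ for all }(x,a),\qquad\nu(\mathcal S)\le2d.\tag{3}$$
This domination is standard; see, for example, [7]. For Theorem 3, we show that the debts of all blocks telescope into the value of a fixed population of $O(dK/N)$ virtual episodes started from $\nu$.

**Step 3: Unknown models.** The estimates (1) are not the values of any one MDP, so the telescoping is no longer exact. Instead we place the convex function $F_x$ between the true values and the execution estimates.

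**Lemma 3.** With probability at least $1-p/3$, every run of (1) satisfies $0\le V_{j,h}\le6H$ and
$$\big|Q_{j,h}-(1-u_h)(j_h+\mathbb P_hV_{j,h+1})-\Gamma u_h\big|\le Hu_h.\tag{4}$$

**Lemma 4.** In an epoch where the conclusion of Lemma 3 holds, the following are true at every state, for all $h$, all $i,i'\in\mathcal I$ and all Markov policies $\pi$.

1. $\mathbf V_h^\pi[i]\le\hat{\mathbf V}_h^i[i]+H/K$.
2. $\hat{\mathbf V}_h^{i'}[i]\le\bar{\mathbf V}_h^i[i]+H/K$.
3. $\bar{\mathbf V}_h^i-\mathbf V_h^{\bar\pi^i}\le5H\,\mathbb E_{\bar\pi^i}\big[\sum_{h'\ge h}u_{h'}\mid x_h\big]$, and likewise for $(\hat\pi^i,\hat{\mathbf V}^i)$.
4. $\mathbf V_1^\pi[s]\le\hat{\mathbf V}_1^i[s]+\zeta$ whenever $|s-i|\le1/2$.

Let $U_k$ be the conditional expectation of $\sum_{h\ge2}u_h(x_h^k,a_h^k)$ given the history up to $x_2^k$. In the next two lemmas, $Z$ and $\kappa^{\max}$ have their final values.

**Lemma 5.** On the event of Lemma 3,
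$$\max\{Z_r,Z_g\}\le\frac{12HK}M+3H+5H\sum_kU_k+\big(3+4\log(M+1)\big)M\|\kappa^{\max}\|_1 .$$

**Lemma 6.** Let $E$ be the number of epochs. On the event of Lemma 3, outside a further event of probability at most $p/3$,
$$M\|\kappa^{\max}\|_1\le\min\{48dHBE+CHM\iota,\ 12HB(M+1)\}.$$

Theorem 4(a) follows by summing the bonuses $u_h$. Part (b) needs only Lemmas 3 and 4.

## 5 Conclusion and Future Work

When initial states change, one constraint raises the number of switches needed for a $\sqrt T$ guarantee from logarithmic to $\tilde\Theta(\sqrt K)$. When initial distributions change, it raises the number to $\tilde\Theta(K)$. This cost remains when there is nothing to learn. For unknown models in (S), our bounds on the switching term differ by a factor of at most $\tilde O(dH)$, which is the number of epochs. We have not closed this gap, and we have not tried to improve the statistical term of [1].

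## References

[1] A. Ghosh, X. Zhou, N. Shroff. Provably efficient model-free constrained RL with linear function approximation. NeurIPS, 2022.

[2] C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020. arXiv:1907.05388.

[3] M. Gao, T. Xie, S. Du, L. Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. arXiv:2101.00494, 2021.

[4] T. Wang, D. Zhou, Q. Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. NeurIPS, 2021.

[5] A. Ghosh, X. Zhou, N. Shroff. Towards achieving sub-linear regret and hard constraint violation in model-free RL. AISTATS, 2024.

[6] T. Kitamura et al. Provably efficient RL under episode-wise safety in constrained MDPs with linear function approximation. NeurIPS, 2025.

[7] Z. Zhou. Square-root bounds for strong regret and violation in linear CMDPs without strict feasibility. arXiv:2612.37497, 2026.

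[8] M. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. CDC, 2010.

[9] S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. JMLR, 2009.

[10] L. Chen, Q. Yu, H. Lawrence, A. Karbasi. Minimax regret of switching-constrained online convex optimization: no phase transition. NeurIPS, 2020.

[11] U. Sherman, T. Koren. Lazy OCO: online convex optimization on a switching budget. COLT, 2021.

[12] J.-F. Mertens, S. Zamir. The maximal variation of a bounded martingale. Israel J. Math., 1977.

[13] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[14] A. Cassel, A. Rosenberg. Warm-up free policy optimization: improved regret in linear Markov decision processes. NeurIPS, 2024.

[15] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.

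[16] C. Derman, R. Strauch. A note on memoryless rules for controlling sequential control processes. Ann. Math. Statist., 1966.

[17] D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.

[18] F. Orabona, D. Pál. Coin betting and parameter-free online learning. NeurIPS, 2016.

## Appendix

**Organization of Appendix.** Section A completes the lower bounds, and Section B treats known models. Sections C–E prove Theorem 4, using the published facts (F1)–(F3) stated in Section F.

### A Proof of Lemmas 1 and 2

**Proof of Lemma 1.** Let $J=4N$ and $\ell=\lfloor K/(2J)\rfloor\ge K/(16N)$. Split the first $2J\ell$ episodes into $J$ windows of length $2\ell$.

Let $S_0,\dots,S_J$ be a simple random walk that starts at $L+1$ and is absorbed at $1$ and $2L+1$. It is independent of all other randomness. Window $n$ uses level $S_{n-1}$ in its first half and $S_n$ in its second half. Any remaining episodes use $S_J$. Write $t_k$ for the level of episode $k$, and $Y_k=y_{t_k}$.

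Let $\mathcal G_k$ be generated by $t_1,\dots,t_k$ and the random seeds of the learner and of the environment. Since $y_t$ is affine in $t$, $(Y_k)$ is a $\mathcal G_k$-martingale. The shortfall $v_k=b-V_{g,1}^{\pi_k}(\rho^{t_k})$ is $\mathcal G_k$-measurable, so $\mathbb E[Y_kv_k]=\mathbb E[Y_Kv_k]$. As $0\le Y_K\le1$,
$$\mathbb E\sum_k\mathrm{gap}_{t_k}(\pi_k)=\mathbb E\Big[\mathrm{Regret}(K)+Y_K\sum_kv_k\Big]\le\mathbb E[\mathrm{Regret}(K)+\mathrm{Violation}(K)].$$

All gaps are nonnegative. A window in which the walk moves and the policy stays fixed contributes at least $\ell\Delta$. Therefore
$$\sum_k\mathrm{gap}_{t_k}(\pi_k)\ge\ell\Delta\,(\#\text{moves}-\#\text{switches}).$$
The walk is absorbed with probability at most $\mathbb E(S_J-S_0)^2/L^2\le J/L^2\le1/2$. So it makes at least $J/2=2N$ moves in expectation, and the right side has expectation at least $\ell\Delta N\ge K\Delta/16$.

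Finally, fix a realization of the walk on which the expected regret plus violation is at least its average. ∎

**Proof of Lemma 2.** Consider (S), and measure values in units of $H-1$. Fix $t$ and consider the objective $V_r+y_tV_g$.

At offer $o_i$ in step 2, action 0 is worth $2i\delta$ and action 1 is worth $(2t-1)\delta$. These differ by at least $\delta$, and action 1 is better exactly when $i<t$. At $\bar x_t$, action 0 is worth at least $1/2$ and action 1 is worth $y_t\le1/4$.

The objective is thus maximized by the policy $\pi^t$ that plays 0 at $\bar x_t$ and plays 1 at exactly the offers $i<t$. Its utility is $(1/4-\chi_t)+\chi_t=1/4$, which is the threshold. Every feasible $\pi$ then satisfies
$$V^\pi_r\le V_r^\pi+y_t(V_g^\pi-b)\le V_r^{\pi^t}.$$
So $\pi^t$ is optimal, and $\mathrm{gap}_t(\pi)$ is the loss of $\pi$ relative to $\pi^t$ in this objective.

From $\bar x_t$, action 0 reaches each of $o_{t-1}$ and $o_t$ with probability at least $1/(8m)$. Action 1 loses at least $1/4\ge\delta/(8m)$. In the original units,
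$$\mathrm{gap}_t(\pi)\ge\frac{(H-1)\delta}{8m}\max\{\pi_2(0|o_{t-1}),\ \pi_2(1|o_t)\}.$$
Add this bound for $t$ and $t+1$, and use $\pi_2(1|o_t)+\pi_2(0|o_t)=1$.

In (D) only the first action matters, and its law depends only on the initial state, even for a history-dependent policy. Playing 1 at $o_{t-1}$ and 0 at $o_t$ maximizes $V_r+y_tV_g$ and has utility $H/2=b$. As above,
$$\mathrm{gap}_t(\pi)=\tfrac12H\delta\,\big(\pi_1(0|o_{t-1})+\pi_1(1|o_t)\big),$$
and the claim follows in the same way. ∎

### B Proof of Theorem 3

Use blocks of length $B_0=\lceil K/N\rceil\le2K/N$, the last possibly shorter. There are at most $N$ blocks. We give one learner for each term of the minimum.

**The bound $4dHK/N$.** Given finite measures $\sigma_l$ and Markov policies $\pi^l$, there is a Markov policy $\pi$ with
$$\mathbf V_2^\pi\Big(\sum_l\sigma_l\Big)=\sum_l\mathbf V_2^{\pi^l}(\sigma_l).\tag{5}$$
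Indeed, add the occupancy measures of the pairs $(\sigma_l,\pi^l)$, and let $\pi_h(\cdot|x)$ be the conditional law of the action under the sum. By induction on $h$, the policy $\pi$ has the summed occupancy measure [16].

For each initial state $x$, fix an optimal Markov policy $\pi^x$. At step 1 the learner always uses the rule $x\mapsto\pi_1^x(\cdot|x)$. Let $\sigma_k$ be the resulting law of $x_2^k$ given $x_1^k$. From step 2 on, block $n$ uses a Markov policy $\pi^{(n)}$, where $\pi^{(1)}$ is arbitrary.

Let the sums below run over block $n$. By (3), $B_0\nu-\sum_k\sigma_k$ is a nonnegative measure. By (5), we can therefore choose $\pi^{(n+1)}$ with
$$\mathbf V_2^{\pi^{(n+1)}}(B_0\nu)=\mathbf V_2^{\pi^{(n)}}\Big(B_0\nu-\sum_k\sigma_k\Big)+\sum_k\mathbf V_2^{\pi^{x_1^k}}(\sigma_k).$$
The learner and the comparator have the same first-step payoffs, so
$$\sum_k\Big(\mathbf V_1^{\pi^{x_1^k}}(x_1^k)-\mathbf V_1^{\pi_k}(x_1^k)\Big)=\mathbf V_2^{\pi^{(n+1)}}(B_0\nu)-\mathbf V_2^{\pi^{(n)}}(B_0\nu).$$
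Summed over blocks, each coordinate telescopes to at most $HB_0\nu(\mathcal S)\le4dHK/N$. Since every $\pi^x$ is feasible from $x$, this bounds both regret and violation.

**The bound $4HK/\sqrt N$.** We use Blackwell's strategy [17]. Let $Z$ be the running sum of $(V^*(x_1^k),b)-\mathbf V_1^{\pi_k}(x_1^k)$. In each block, play a Markov policy that maximizes $\langle[Z]_+,\mathbf V_1^\pi(x)\rangle$ for all $x$ simultaneously. Dynamic programming provides one.

The increment $D$ of $Z$ over the block satisfies $\langle[Z]_+,D\rangle\le0$ and $\|D\|^2\le2H^2B_0^2$. Hence
$$\|[Z+D]_+\|^2\le\|[Z]_++D\|^2\le\|[Z]_+\|^2+2H^2B_0^2 .$$
At the end, $\|[Z]_+\|\le HB_0\sqrt{2N}\le4HK/\sqrt N$. ∎

### C Proof of Lemmas 3 and 4

**Proof of Lemma 3.** We use the covering argument of [1, 2]. Let $\mathcal V$ contain zero and all $[0,6H]$-valued functions of the form $V_{j,h}$ in (1). The parameters are $i$, $j$, $\Gamma$, two weight vectors of norm at most $7H\sqrt K$, and a matrix $A=\beta^2\Lambda^{-1}$ with $0\preceq A\preceq\beta^2I$. For these parameters $|Q_j|\le7H\sqrt K$.

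Move the weights by at most $\epsilon$, and $A$ by at most $\epsilon^2$ in Frobenius norm. Then $u$ moves by at most $\epsilon$, and each $Q_j$ by at most $\epsilon'=12H\sqrt K\epsilon$. By (F1), $V_j$ moves by at most $\epsilon'(1+14\alpha H\sqrt K)$. Covering the parameter balls gives a $(1/K)$-cover of $\mathcal V$ of logarithmic size $O(d^2(\iota+\log C_1))$. Apply (F2) at each step with failure probability $p/(3H)$.

We argue by backward induction, assuming that $V_{j,h+1}\in\mathcal V$ and $V_{j,h+1}\le6H-h$. The regression targets lie in $[0,7H]$, so $\|w_{j,h}\|\le7H\sqrt K$. Let $w^\circ=\theta_{j,h}+\int V_{j,h+1}\,d\mu_h$, which has norm at most $7H\sqrt d$. Then
$$\Lambda_h(w_{j,h}-w^\circ)=-w^\circ+\sum_\tau\phi_h^\tau\big(V_{j,h+1}(x_{h+1}^\tau)-\mathbb P_hV_{j,h+1}(x_h^\tau,a_h^\tau)\big).$$
So $\|w_{j,h}-w^\circ\|_{\Lambda_h}=O(dH\sqrt{\iota+\log C_1})$, which is at most $H\beta$ when $C_1$ is large enough. Cauchy–Schwarz gives (4) where $u_h<1$. Where $u_h=1$, the left side of (4) is zero.

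Since $2H\le\Gamma\le4H$, inequality (4) implies $0\le Q_{j,h}\le6H-h+1$. This completes the induction. ∎

**Proof of Lemma 4.** We prove parts 1 and 2 by backward induction, with slack $\epsilon_h=(H-h+1)/K$. By (4) and the induction hypothesis,
$$\hat{\mathbf Q}_h^i[i]\ge(1-u_h)\big(\mathbf Q_h^\pi[i]-\epsilon_{h+1}\big)+Hu_h\ge\mathbf Q_h^\pi[i]-\epsilon_{h+1},$$
$$\bar{\mathbf Q}_h^i[i]\ge(1-u_h)\big(\mathbf f_h+\mathbb P_h\hat{\mathbf V}^{i'}_{h+1}\big)[i]+3Hu_h-\epsilon_{h+1}\ge\hat{\mathbf Q}_h^{i'}[i]-\epsilon_{h+1}.$$
By (F1), the soft-max average of each left side is within $1/K$ of its maximum over actions. This closes both inductions.

For part 3, inequality (4) gives $\mathbf Q_h\le\mathbf f_h+\mathbb P_h\mathbf V_{h+1}+5Hu_h$ for both values of $\Gamma$. Iterate this along the corresponding policy.

For part 4, the affine function $s\mapsto(\hat{\mathbf V}^i_1-\mathbf V_1^\pi)[s]$ has slope at most $7H/M$ in absolute value. Combine this with part 1 and $H/K+7H/(2M)\le\zeta$. ∎

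### D Proof of Lemmas 5 and 6

On the event of Lemma 3, the affine functions $\hat{\mathbf V}_2^i(x)[\cdot]$ and $\bar{\mathbf V}_2^i(x)[\cdot]$ have slopes in $[-6H/M,6H/M]$. Hence $F_x$ is convex on $\mathbb R$. On the integers, $\kappa_x$ is nonnegative, vanishes outside $\mathcal I$, and has total mass $12H/M$.

**Proof of Lemma 5.** Fix a block with shared index $i$. Fix $t\in\mathcal I$, and let $s=|t-i|$ and $t'=2i-t$.

*The debt of one episode.* Write $x=x_2^k$. Parts 3 and 1 of Lemma 4 give
$$\bar{\mathbf V}_2^i(x)[v]\le F_x(v)+H/K+5HU_k$$
for $v\in\mathcal I$. The slope bound extends this inequality to all integers $v$. Part 2 gives $\bar{\mathbf V}_2^i(x)[i]\ge F_x(i)-H/K$. Using the identity $z[t]=2z[i]-z[t']$,
$$
\begin{aligned}
D_k[t]&\le F_x(t)+F_x(t')-2F_x(i)+3H/K+5HU_k\\
&=\sum_v[s-|v-i|]_+\,\kappa_x(v)+3H/K+5HU_k\\
&\le\sum_v[s-1-|v-i|]_+\,\kappa_x(v)+\varepsilon_k,
\end{aligned}\tag{6}
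$$
where $\varepsilon_k=12H/M+3H/K+5HU_k$.

*The effect of the regularizer.* Let $\Phi(\cdot)=Z[\cdot]-\psi(\cdot)$ at the start of the block. It is maximized over $\mathcal I$ at $i$, and its second difference at $l$ is $-\omega(l)$. With $\pm$ denoting the sign of $t-i$,
$$\Phi(t)\le\Phi(i)-\sum_{l=1}^{s-1}(s-l)\,\omega(i\pm l).$$
Fix $v\in\mathcal I$ with $n:=|v-i|\le s-2$. For $l=1,\dots,n+1$ we have $s-l\ge s-1-n$ and $1+|i\pm l-v|\le2n+2$. By (2), the coefficient of $\kappa^{\max}(v)$ in the last sum is at least $s-1-n$. Thus
$$\Phi(t)\le\Phi(i)-\sum_v[s-1-|v-i|]_+\,\kappa^{\max}(v).\tag{7}$$

*Summing up.* Add (6) over the block, and then add (7). At each $v$, the curvature of the block exceeds $\kappa^{\max}(v)$ by at most the increase of $\kappa^{\max}(v)$ in line 5. The coefficients in (6) are at most $M$, and line 5 can only increase $\psi$. Hence $\max_{\mathcal I}\Phi$ grows during the block by at most $\sum_k\varepsilon_k$ plus $M$ times the increase of $\|\kappa^{\max}\|_1$.

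Initially $\Phi=0$. So at the end,
$$\max_{\mathcal I}\Phi\le\sum_{k=1}^K\varepsilon_k+M\|\kappa^{\max}\|_1 .$$
By (2), $\max_{\mathcal I}\psi\le2M(1+2\log(M+1))\|\kappa^{\max}\|_1$. The lemma follows because $Z_r=Z[0]$ and $Z_g=Z[M]$. ∎

**Proof of Lemma 6.** The second bound holds because $\kappa^{\max}(v)\le12HB/M$ for every $v$.

For the first bound, fix a block number $n\le K$ and $v\in\mathcal I$. Set $X_k=M\kappa_{x_2^k}(v)/(12H)$ if episode $k$ lies in block $n$ and the conclusion of Lemma 3 holds for its epoch. Set $X_k=0$ otherwise. Both conditions are determined before the episode starts, and $X_k\in[0,1]$.

Let $\mathbb E_k$ condition on the history up to $x_1^k$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp\big(\sum_k(X_k-2\mathbb E_kX_k)\big)\le1$. Markov's inequality and a union bound show that, with probability at least $1-p/3$, for all $n$ and $v$,
$$\sum_kX_k\le2\sum_k\mathbb E_kX_k+\log\frac{3K(M+1)}p .$$
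Write $\kappa^e_x$ for the curvature in epoch $e$. By (3),
$$\kappa^{\max}(v)\le2B\sum_{e=1}^E\sum_x\nu(x)\kappa_x^e(v)+\frac{12H}M\log\frac{3K(M+1)}p .$$
Sum over $v$, using $\|\kappa^e_x\|_1=12H/M$ and $\nu(\mathcal S)\le2d$. ∎

### E Proof of Theorem 4

Each new epoch more than doubles $\prod_h\det\Lambda_h$, which never exceeds $K^{dH}$. So $E\le1+dH\log_2K\le N/2$, and there are at most $K/B+E\le N$ blocks. Also $B\le3K/N$. By (F3) and Cauchy–Schwarz,
$$\sum_{k,h}u_h(x_h^k,a_h^k)\le2\beta H\sqrt{dK\log(1+K)}=O\big(\iota H\sqrt{d^3K}\big).\tag{8}$$

**Part (a).** Work on the event of Lemma 3. Apply part 4 of Lemma 4 to an optimal policy from $x$. For every convex combination of the two coordinates, some $\hat{\mathbf V}_1^i(x)$ is at least as large as $(V^*(x),b)-\zeta$. By the minimax theorem, one mixture over $i$ achieves this in both coordinates. The definition of $q_x$ then gives
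$$\mathbb E_{i\sim q_x}\hat{\mathbf V}_1^i(x)\ge(V^*(x),b)-\zeta .$$
For episode $k$ with shared index $i$, inequality (4) and part 3 of Lemma 4 now give
$$(V^*(x_1^k),b)\le\zeta+\mathbb E_k\big[\mathbf f_1+\hat{\mathbf V}_2^{i_k}(x_2^k)+3Hu_1\big],$$
$$\mathbf V_1^{\pi_k}(x_1^k)\ge\mathbb E_k\big[\mathbf f_1+\bar{\mathbf V}_2^i(x_2^k)-5HU_k\big],$$
where $\mathbf f_1$ and $u_1$ are evaluated at $(x_1^k,a_1^k)$. Subtracting and summing,
$$\sum_k\big((V^*(x_1^k),b)-\mathbf V_1^{\pi_k}(x_1^k)\big)\le K\zeta+\sum_k\mathbb E_kD_k+5H\sum_k\mathbb E_k[u_1+U_k].$$

Apply the Azuma–Hoeffding inequality with total failure probability $p/3$, stopping at the first epoch in which Lemma 3 fails. It gives $\sum_k\mathbb E_kD_k\le Z+O(H\sqrt{K\iota})$. It also bounds both $\sum_kU_k$ and $\sum_k\mathbb E_k[u_1+U_k]$ by (8) plus $O(H\sqrt{K\iota})$. By Lemma 5, regret and violation are therefore
$$O\big(\iota\sqrt{d^3H^4K}+HK/M+\iota M\|\kappa^{\max}\|_1\big).$$

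For $M=\lceil\sqrt K\rceil$, the first bound of Lemma 6 makes the last two terms $O(\iota^2(d^2H^2K/N+H\sqrt K))$. For $M=\lceil\sqrt N\rceil$, the second bound makes them $O(\iota HK/\sqrt N)$.

**Part (b).** Keep the epochs, the blocks and the planning estimates, with $M=\lceil\sqrt N\rceil$. We choose the dual variable by betting, in the style of [18].

Let $W_1=HB$ and $\eta=1/(22HB\sqrt N)$. In block $n$, set $Y_n=\eta W_n$, let $i\in\mathcal I$ be nearest to $MY_n/(1+Y_n)$, and deploy $\hat\pi^i$. For the episodes $k$ of this block, put $\mathbf v_k=\hat{\mathbf V}_1^i+\zeta$, truncated to $[0,11H]^2$. After the block, set
$$G_n=\sum_k\big(b-v_{g,k}(x_1^k)\big),\qquad W_{n+1}=W_n+Y_nG_n=W_n(1+\eta G_n).$$
Since $|\eta G_n|\le1/(2\sqrt N)$, the wealth $W_n$ stays positive.

For the analysis, stop at the first epoch in which Lemma 3 fails, and let $W$ be the final wealth. Whether an episode is discarded is determined before it starts. The discarded episodes add at most $pHK=H$ to each expectation. Before the stop, the truncation is inactive.

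Let $\hat R=\sum_k(V^*(\rho_k)-v_{r,k}(\rho_k))$, so that $\hat R\ge-11HK$. Part 4 of Lemma 4, averaged over $\rho_k$, gives
$$V^*(\rho_k)-v_{r,k}(\rho_k)+Y_n\big(b-v_{g,k}(\rho_k)\big)\le0 .$$
Summing and taking expectations yields $\mathbb E[\hat R+W]\le HB$. Hence $\mathbb E\hat R\le HB$ and $\mathbb E[W/W_1]\le1+11K/B\le12N$.

Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we have $\eta[\sum_nG_n]_+\le1/4+\log(1+W/W_1)$. By Jensen's inequality,
$$\mathbb E\Big[\sum_nG_n\Big]_+=O\big(\iota HB\sqrt N\big)=O\big(\iota HK/\sqrt N\big).$$
Replacing $v_{g,k}(x_1^k)$ by $v_{g,k}(\rho_k)$ adds a martingale whose expected absolute value is at most $11H\sqrt K$. Replacing $\mathbf v_k$ by $\mathbf V_1^{\pi_k}$ adds at most $K\zeta+O(\iota\sqrt{d^3H^4K})$ in expectation, by part 3 of Lemma 4 and (8). This proves both bounds. ∎

### F Supporting Results

**(F1) Soft-max** [1]. If $\pi(a)\propto e^{\alpha X_a}$, then $\max_aX_a-\sum_a\pi(a)X_a\le\log|\mathcal A|/\alpha$. The map $X\mapsto\pi$ is $2\alpha$-Lipschitz from $\ell_\infty$ to $\ell_1$.

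**(F2) Uniform concentration** [2, Lemma D.4]. Let $(x_\tau)$ be adapted to $(\mathcal F_\tau)$, and let $\phi_\tau$ be $\mathcal F_{\tau-1}$-measurable with $\|\phi_\tau\|\le1$. Put $\Lambda_k=I+\sum_{\tau\le k}\phi_\tau\phi_\tau^\top$. Let $\mathcal V$ be a class of functions bounded by $R$, with sup-norm covering number $\mathcal N_\epsilon$. With probability at least $1-p$, for all $k$ and all $V\in\mathcal V$,
$$\Big\|\sum_{\tau\le k}\phi_\tau\big(V(x_\tau)-\mathbb E[V(x_\tau)|\mathcal F_{\tau-1}]\big)\Big\|^2_{\Lambda_k^{-1}}\le4R^2\Big(\frac d2\log(k+1)+\log\frac{\mathcal N_\epsilon}p\Big)+8k^2\epsilon^2 .$$

**(F3) Determinants** [13, Lemmas 11 and 12]. If $A\succeq A'\succ0$, then $x^\top Ax\le(\det A/\det A')\,x^\top A'x$ for all $x$. In the notation of (F2), $\sum_{k\le K}\|\phi_k\|^2_{\Lambda_{k-1}^{-1}}\le2d\log(1+K)$.
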